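\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Mopt}{M_{\rm opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short Proofs for Geometry-Aware Score-Repellent Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometry-Aware Score-Repellent Monte Carlo (GA-SRMC) steers a Markov chain away from its past through the tilt $\exp(-\alpha\,\theta_n^\top Ms(x))$, where $s$ is the score of the target and $\theta_n$ is its running average. The main theorem of Hu, Chen and Eun bounds the limiting covariance of $\theta_n$, shows that the inverse Fisher matrix uniquely minimizes the bound under a trace constraint, and evaluates the covariances at that choice. We prove the whole theorem in half a page. Subtracting a score control variate splits the Lyapunov equation into three independent equations, and testing the first on one eigenvector gives the bound. The same coordinates shorten the proof of their second theorem, which gives almost sure convergence and a central limit theorem when the metric is learned online. We derive it from geometric ergodicity and the martingale central limit theorem, without a mean-field ODE, an auxiliary chain, or a general theorem on stochastic approximation.
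\end{abstract}

\section{Introduction}
\label{sec:intro}

A Markov chain Monte Carlo (MCMC) sampler loses efficiency when it keeps returning to regions it has already seen, and when the scales of its target $\pi$ vary widely between directions. Preconditioning addresses the second difficulty by adapting the proposal to the covariance of the state \citep{haario} or of the score \citep{titsias}. Self-repellent samplers address the first by feeding the past trajectory back into the dynamics \citep{doshi}.

Score-Repellent Monte Carlo (SRMC) \citep{srmc} does this on $\R^d$ while storing one vector, the running average $\theta_n$ of the score $s=\nabla\log\pi$. Hu, Chen and Eun \citep{gasrmc} added a positive definite metric $M$. Their method, GA-SRMC, runs a base kernel on the surrogate
\begin{equation}
\label{eq:surrogate}
\pi_\theta^{(M)}(x)\propto\pi(x)\exp\bigl(-\alpha\,\theta^\top Ms(x)\bigr),\qquad\alpha\ge0 .
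\end{equation}
Their main result \citep[Theorem~3.1]{gasrmc} selects $M\propto S^{-1}$, where $S=\Cov_\pi(s,s)$. A second result \citep[Theorem~3.2]{gasrmc} shows that estimating $S$ along the run leaves the central limit theorem (CLT) unchanged.

The proofs in \citep{gasrmc} are the only ones we know. The first writes a covariance as an integral of matrix exponentials and bounds the integrand in the Loewner order. It then solves three coupled block equations and identifies their limit by cancelling eight matrix products. The second builds an auxiliary chain with smooth cutoffs, rescales it, and analyzes its ODE at infinity and the global exponential stability of its mean flow. This prepares an application of the stochastic approximation (SA) theorems of Borkar et al.\ \citep{borkar}.

The final formulas are much simpler than these calculations, which leads us to ask: \emph{in which coordinates can they be read off directly?} It is enough to subtract from the Monte Carlo estimator the linear score control variate of \citep{assaraf,mira}. To first order the repulsion does not act on what remains, whatever the metric. The corresponding residual appears in \citep{gasrmc} to identify the solution of the block equations. We change to it before solving anything.

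The other ingredients are known. Testing a Lyapunov equation on an extremal eigenvector is a standard device in control theory; see \citep{kwon} for a survey of such bounds. For the online theorem we keep three ideas from \citep{gasrmc} and reprove what we need of them: the Lyapunov function $\theta^\top\widehat S^{-1}\theta$, the domination of $\theta_n$ by the Fisher estimate $\widehat S_n$, and the absence of $\widehat S_n$ from the linearized $(\theta,\mu)$ dynamics. We treat Markov noise by the Poisson equation, as in \citep{bmp,andrieu}, and apply it a second time to the conditional variance, as in \citep{fort}. That a random gain matrix only has to converge, at no particular rate, goes back to Fabian \citep{fabian}.

This paper makes two contributions.

1. We prove the optimal-metric theorem with one change of variables and one Rayleigh quotient (Theorem~\ref{thm:optimal}). The argument gives an exact expression for the covariance of the estimator under every metric.

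2. We prove the online theorem directly on the recursion (Theorem~\ref{thm:online}). The same proof gives the fixed-metric CLT that Theorem~\ref{thm:optimal} takes as its hypothesis, so no result of \citep{gasrmc,srmc,borkar} is used.

\section{GA-SRMC under a Fixed Metric \texorpdfstring{$M$}{M}}
\label{sec:fixed}

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\preceq$ for the Loewner order, and $\Rightarrow$ for convergence in distribution. Metrics are symmetric positive definite. For a function $\phi$ and a kernel $K$, put $\pi(\phi)=\int\phi\,d\pi$ and $K\phi(x)=\int\phi(y)K(x,dy)$.

\textbf{The GA-SRMC recursion.}
Let $f:\R^d\to\R^m$ belong to $L^2(\pi)$, and let $\mu=\pi(f)$ be the quantity to estimate. Given kernels $K_{\theta,M}$ with invariant laws \eqref{eq:surrogate}, the sampler draws $X_n\sim K_{\theta_{n-1},M}(X_{n-1},\cdot)$ and sets
\begin{equation}
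\label{eq:recursion}
\theta_n=(1-\gamma_n)\theta_{n-1}+\gamma_ns(X_n),\qquad
\mu_n=(1-\gamma_n)\mu_{n-1}+\gamma_nf(X_n).
\end{equation}
Here $\gamma_n=(n+1)^{-\rho}$ with $\rho\in(1/2,1]$. Let $\beta=1/2$ if $\rho=1$ and $\beta=1$ otherwise, and put $C=\Cov_\pi(f,s)$.

\textbf{Assumptions.}
The probabilistic statements require a Lipschitz score, tails lighter than exponential, and drift and continuity conditions on the kernels. Appendix~\ref{app:assumptions} writes these out. We need only the following facts about the surrogate, which are proved in Appendix~\ref{app:tilt}.

\begin{proposition}[Sign and linearization of the tilt]
\label{prop:tilt}
Under Assumption~\ref{ass:target}, the surrogates are well defined, $\pi(s)=0$, and $S\succ0$. Moreover, for every $\phi\in L^2(\pi)$,
\begin{align}
\pi_\theta^{(M)}(\theta^\top Ms)&\le0,\label{eq:sign}\\
\pi_\theta^{(M)}(\phi)&=\pi(\phi)-\alpha\,\Cov_\pi(\phi,s)M\theta+O(|M\theta|^2)\quad\text{as }M\theta\to0.\label{eq:linear}
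\end{align}
\end{proposition}

\textbf{The fixed-metric CLT.}
For a stationary chain $(Z_k)$ with kernel $K_{0,M}$, define the long-run covariance $U_{\phi\psi}=\lim_nn^{-1}\Cov\bigl(\sum_{k=1}^n\phi(Z_k),\sum_{k=1}^n\psi(Z_k)\bigr)$. The \emph{fixed-metric CLT} \citep[Proposition~2.2]{gasrmc} is the statement that $\gamma_n^{-1/2}(\theta_n,\mu_n-\mu)\Rightarrow\gN(0,\Sigma^{(M)})$, where
\begin{equation}
\label{eq:lyap}
A_M\Sigma^{(M)}+\Sigma^{(M)}A_M^\top=\begin{bmatrix}U_{ss}&U_{sf}\\U_{fs}&U_{ff}\end{bmatrix},\qquad
A_M=\begin{bmatrix}D_M&0\\\alpha CM&\beta I_m\end{bmatrix},\qquad
D_M=\beta I_d+\alpha SM .
\end{equation}
The eigenvalues of $A_M$ are positive, so \eqref{eq:lyap} has exactly one solution.

\section{Optimizing and Estimating the Metric}
\label{sec:optimal}

\textbf{The optimal metric.}
Rescaling $M$ amounts to rescaling $\alpha$, so metrics are compared at a common value $\tr(SM)=\tau>0$. Define the regression coefficient of $f$ on the score and its residual by
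\[
B=CS^{-1},\qquad g=f-Bs .
\]

\begin{theorem}[Inverse-Fisher metric; {\citep[Theorem~3.1]{gasrmc}}]
\label{thm:optimal}
Let $S\succ0$, and let the fixed-metric CLT hold.
\begin{enumerate}
\item[(i)] For every metric $M$,
\begin{equation}
\label{eq:bound}
\Sigma^{(M)}_{\theta\theta}\preceq\frac{\lambda_{\max}(U_{ss}S^{-1})}{2\{\beta+\alpha\lambda_{\min}(SM)\}}\,S .
\end{equation}
\item[(ii)] Subject to $\tr(SM)=\tau$, the right side of \eqref{eq:bound} has the unique Loewner minimizer $\Mopt=(\tau/d)S^{-1}$.
\item[(iii)] At this metric,
\[
\Sigma_{\theta\theta}^{(\Mopt)}=\frac{U_{ss}}{2(\beta+\alpha\tau/d)},\qquad
\Sigma_{\mu\mu}^{(\Mopt)}=\frac{U_{gg}}{2\beta}+O(\alpha^{-1})\quad\text{as }\alpha\to\infty .
\]
The second formula also holds for every other fixed metric.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:optimal} and can be read on its own. By \eqref{eq:linear}, the tilt moves the mean of a function in proportion to its covariance with $s$, and $\Cov_\pi(g,s)=0$. The average $\nu_n=\mu_n-B\theta_n$ of $g$ therefore receives no linear feedback, and $A_M$ is block diagonal in the coordinates $(\theta,\nu)$.

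\begin{remark}[Conventions]
\label{rem:conventions}
As in the proof given in \citep{gasrmc}, the equilibrium kernel, and hence $U$, is held fixed while $M$ and $\alpha$ vary. Uniqueness in (ii) refers, as it does there, to $\alpha>0$ and $U_{ss}\ne0$. In the remaining cases the bound does not depend on $M$.
\end{remark}

\textbf{The online metric.}
The online algorithm starts from $\theta_0=0$ and $\widehat S_0\succ0$. It draws $X_n\sim K_{\theta_{n-1},M_{n-1}}(X_{n-1},\cdot)$, applies \eqref{eq:recursion}, and updates
\begin{equation}
\label{eq:online}
\widehat S_n=(1-\gamma_n)\widehat S_{n-1}+\gamma_ns(X_n)s(X_n)^\top,\qquad
M_n=\frac{\tr\widehat S_n}{d}\,\widehat S_n^{-1}.
\end{equation}

\begin{theorem}[Learned metric; {\citep[Theorem~3.2]{gasrmc}}]
\label{thm:online}
Let Assumptions~\ref{ass:target}--\ref{ass:stable} hold, and take $\tau=\tr S$. Put $z_n=(\theta_n,\mu_n,\widehat S_n)$ and $z^\star=(0,\mu,S)$.
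\begin{enumerate}
\item[(i)] Almost surely, $z_n\to z^\star$ and $M_n\to\Mopt$.
\item[(ii)] The error $\gamma_n^{-1/2}(z_n-z^\star)$ converges in distribution to a centered Gaussian vector whose $(\theta,\mu)$ marginal is $\gN(0,\Sigma^{(\Mopt)})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:online}. A one-step Taylor expansion and the sign \eqref{eq:sign} give $\theta_n\to0$. After that, $\widehat S_n$ is the Monte Carlo estimate of one more test function, $ss^\top$. In the coordinates used for Theorem~\ref{thm:optimal}, each component of the error is a weighted average of the noise plus a negligible remainder, and the martingale CLT applies.

\begin{remark}[Scope]
Theorem~\ref{thm:optimal} optimizes the bound \eqref{eq:bound} and does not order the covariances themselves. Theorem~\ref{thm:online} assumes that $\widehat S_n$ is stable. Both qualifications are also present in \citep{gasrmc}.
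\end{remark}

\section{Conclusion and Future Directions}

Subtracting the score control variate separates the score history from the estimator in the linearized GA-SRMC recursion. This reduces the optimal-metric theorem to a Rayleigh quotient and the online CLT to scalar weighted averages.

\textbf{Future directions.}
The stability of $\widehat S_n$ serves only to confine the parameters to a compact set. It would be useful to verify it for concrete kernels such as FisherMALA \citep{titsias}.

\appendix

\section{Proofs of Section~\ref{sec:fixed}}
\label{app:fixed}

\paragraph{Summary of Appendix~\ref{app:fixed}.}
Appendix~\ref{app:assumptions} states the assumptions and the two textbook theorems we quote. Appendix~\ref{app:tilt} proves Proposition~\ref{prop:tilt}. Neither is needed for the proof of Theorem~\ref{thm:optimal}.

\subsection{Assumptions and quoted results}
\label{app:assumptions}

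\begin{assumption}[Target]
\label{ass:target}
The density $\pi$ is positive and $s=\nabla\log\pi$ is Lipschitz. For some $c>0$ and $\kappa>1$, we have $\log\pi(x)\le-c|x|^\kappa$ whenever $|x|$ is large.
\end{assumption}

\begin{assumption}[Kernels]
\label{ass:kernel}
Each $K_{\theta,M}$ is irreducible and aperiodic, with invariant law $\pi_\theta^{(M)}$. For each compact set of pairs $(\theta,M)$ there are finite functions $V\ge0$ and $W\ge1$ and constants $b,c>0$ such that, with $v=e^V$, the following hold on that set.
\begin{enumerate}
\item[(a)] $K_{\theta,M}v\le e^{b-W}v$. Every nonempty sublevel set of $W$ is small for each kernel, and $V$ is bounded on it.
\item[(b)] $\|K_{\theta,M}(x,\cdot)-K_{\theta',M'}(x,\cdot)\|_{\rm TV}\le c\,(|\theta-\theta'|+|M-M'|)\,v(x)$ for all $x$.
\item[(c)] $|s|+|f|\le cW$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Stability of the Fisher estimate]
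\label{ass:stable}
With probability one, the eigenvalues of $\widehat S_n$, $n\ge0$, lie in a compact subset of $(0,\infty)$, which may be random.
\end{assumption}

These are the hypotheses of \citep{gasrmc}, with the parts we do not use removed. Part (a) follows from the drift condition (DV3) and its sublevel-set conditions. Since $K_{\theta,M}v\ge1$, it gives
\begin{equation}
\label{eq:W}
W\le V+b,\qquad\text{so that}\qquad\sup_x\frac{|s(x)|+|f(x)|}{v(x)^\varepsilon}<\infty\quad\text{for every }\varepsilon>0 .
\end{equation}
Part (b) follows from Lipschitz continuity of the kernel in any weighted operator norm whose weight lies between $1$ and a multiple of $v$. By \eqref{eq:W}, this includes all positive powers of $W$ and of $1+V$.

We quote the following two results.

\textbf{Geometric ergodicity} \citep[Theorems~15.0.1 and~16.0.1]{meyn}. Let $K$ be irreducible and aperiodic with invariant law $\varpi$. Suppose that $Kw\le\lambda w+c\mathbf 1_F$ for a finite function $w\ge1$, constants $\lambda<1$ and $c<\infty$, and a small set $F$. Then $\varpi(w)<\infty$, and there are $c'<\infty$ and $r<1$ such that $|K^n\psi-\varpi(\psi)|\le c'r^nw$ whenever $|\psi|\le w$.

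\textbf{Martingale CLT} \citep[Corollary~3.1, with the Cram\'er--Wold device]{hall}. Let $(\gF_k)$ be a filtration, and let $Y_{nk}$, $k\le n$, be $\gF_k$-measurable vectors with $\E[Y_{nk}\mid\gF_{k-1}]=0$. Suppose that, in probability,
\[
\sum_k\E[Y_{nk}Y_{nk}^\top\mid\gF_{k-1}]\to\Sigma,\qquad\sum_k\E[|Y_{nk}|^4\mid\gF_{k-1}]\to0,
\]
where $\Sigma$ is deterministic. Then $\sum_kY_{nk}\Rightarrow\gN(0,\Sigma)$. Finite conditional moments suffice here. Indeed, we may replace $Y_{nk}$ by zero when its conditional fourth moment exceeds one, and this changes row $n$ with probability tending to zero.

\subsection{Proof of Proposition~\ref{prop:tilt}}
\label{app:tilt}

\begin{proof}
The score grows at most linearly, so $\pi(e^{r|s|})<\infty$ for every $r$, and the surrogates are well defined. Both $\pi$ and $\nabla\pi=\pi s$ are integrable, so $\pi(s)=\int\nabla\pi=0$. If $u^\top Su=0$, then $u^\top s\equiv0$. The density is then constant in the direction $u$, which forces $u=0$.

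Put $y=\theta^\top Ms$. Integrating the inequality $ye^{-\alpha y}\le y$ against $\pi$ gives \eqref{eq:sign}. Next, $e^{-\alpha y}=1-\alpha y+O(|M\theta|^2)$ in $L^2(\pi)$. Inserting this in $\pi(\phi e^{-\alpha y})/\pi(e^{-\alpha y})$ gives \eqref{eq:linear}.
\end{proof}

\section{Proofs of Section~\ref{sec:optimal}}
\label{app:main}

\paragraph{Summary of Appendix~\ref{app:main}.}
Appendix~\ref{app:optimal} is the complete proof of Theorem~\ref{thm:optimal}. Appendix~\ref{app:noise} estimates weighted averages of the Markov noise, and Appendix~\ref{app:online} uses the estimates to prove Theorem~\ref{thm:online}. Appendix~\ref{app:byproduct} obtains the fixed-metric CLT from the same argument.

\subsection{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}

\begin{proof}
We omit the superscript $(M)$.

\textbf{Step 1: Decoupling.}
Let $P$ be the map $(\theta,\mu)\mapsto(\theta,\nu)=(\theta,\mu-B\theta)$, which sends $(s,f)$ to $(s,g)$. Since $BD_M=\beta B+\alpha CM$,
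\begin{equation}
\label{eq:decouple}
PA_MP^{-1}=\diag(D_M,\beta I_m).
\end{equation}
Multiplying \eqref{eq:lyap} by $P$ on the left and $P^\top$ on the right therefore gives
\begin{equation}
\label{eq:three}
D_M\Sigma_{\theta\theta}+\Sigma_{\theta\theta}D_M^\top=U_{ss},\qquad
(2\beta I_d+\alpha SM)\Sigma_{\theta\nu}=U_{sg},\qquad
2\beta\,\Sigma_{\nu\nu}=U_{gg}.
\end{equation}

\textbf{Step 2: The bound.}
For symmetric $N$, the extreme values of $u^\top Nu$ on the ellipsoid $u^\top Su=1$ are the extreme eigenvalues of $NS^{-1}$. Let $u$ maximize $u^\top\Sigma_{\theta\theta}u$ on this ellipsoid, with maximum $r\ge0$. Then $\Sigma_{\theta\theta}\preceq rS$ and $\Sigma_{\theta\theta}u=rSu$. Testing the first equation of \eqref{eq:three} on $u$ yields
\[
\lambda_{\max}(U_{ss}S^{-1})\ge u^\top U_{ss}u=2r\,u^\top D_MSu=2r(\beta+\alpha\,u^\top SMSu)\ge2r\{\beta+\alpha\lambda_{\min}(SM)\}.
\]
This proves (i).

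\textbf{Step 3: The minimizer.}
Under the conventions of Remark~\ref{rem:conventions}, the bound decreases strictly with $\lambda_{\min}(SM)$. The matrix $SM$ is similar to the symmetric matrix $S^{1/2}MS^{1/2}$, and its eigenvalues have mean $\tau/d$. Hence $\lambda_{\min}(SM)\le\tau/d$, with equality exactly when $SM=(\tau/d)I_d$. This proves (ii).

\textbf{Step 4: The covariances.}
At $\Mopt$ we have $D_M=(\beta+\alpha\tau/d)I_d$, so \eqref{eq:three} gives the first formula in (iii). For any $M$, the relation $\mu=\nu+B\theta$ gives
\[
\Sigma_{\mu\mu}=\frac{U_{gg}}{2\beta}+B\Sigma_{\theta\nu}+\Sigma_{\theta\nu}^\top B^\top+B\Sigma_{\theta\theta}B^\top .
\]
Here $\Sigma_{\theta\nu}=(2\beta I_d+\alpha SM)^{-1}U_{sg}=O(\alpha^{-1})$, and $\Sigma_{\theta\theta}=O(\alpha^{-1})$ by (i).
\end{proof}

\subsection{Weighted averages of the Markov noise}
\label{app:noise}

We begin with a standard fact about sequences, of the kind introduced by Chung \citep{chung}.

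\begin{lemma}[Damped sequences]
\label{lem:sequence}
Let $x_n\le(1-a\gamma_n)x_{n-1}+\gamma_n\zeta_n+o(\gamma_n)$, where $a>0$ and $\sum_n\gamma_n\zeta_n$ converges. Then $\limsup x_n\le0$. If the relation is an equality, then $x_n\to0$.
\end{lemma}

\begin{proof}
Adding the vanishing tail $\sum_{k>n}\gamma_k\zeta_k$ to $x_n$ reduces the claim to $\zeta=0$. For each $\varepsilon>0$ we then have $x_n-\varepsilon\le(1-a\gamma_n)(x_{n-1}-\varepsilon)$ for large $n$. Since $\sum\gamma_n=\infty$, it follows that $\limsup x_n\le\varepsilon$. In the case of equality, apply this to $-x_n$ as well.
\end{proof}

\paragraph{Restriction to a compact set.}
By conditioning, we take the initial values to be deterministic. Let $\gF_n=\sigma(X_0,\dots,X_n)$ and $p_n=(\theta_n,\widehat S_n)$. Write $K_p$ and $\pi_p$ for the kernel and the surrogate at $p=(\theta,\widehat S)$. Define
\[
\gP_R=\{p:|\theta|\le R,\ R^{-1}I_d\preceq\widehat S\preceq RI_d\},\qquad
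T=\inf\{n:p_n\notin\gP_R\},\qquad\Omega_R=\{T=\infty\}.
\]
Convexity of $|\cdot|^2$ and induction give $|\theta_n|^2\le\tr\widehat S_n$. Thus $\Pr(\Omega_R)\to1$ as $R\to\infty$, by Assumption~\ref{ass:stable}. It is therefore enough to check convergence, almost sure or in probability, on each $\Omega_R$.

Fix $R$. The set $\gP_R$ is compact and convex, and the metric in \eqref{eq:online} is a smooth function on it. Take the corresponding $v$, $W$ and $b$ from Assumption~\ref{ass:kernel}. We write $\|Y\|_R=\E[|Y|\mathbf 1_{\Omega_R}]$, and $\lesssim$ hides constants independent of the time indices, of $x$, and of $p,q\in\gP_R$. For $0<t\le1$, Jensen's inequality gives
\begin{equation}
\label{eq:drift}
K_pv^t\le e^{t(b-W)}v^t\le e^{-t}v^t+c'\mathbf 1_{\{W\le b+1\}} .
\end{equation}
Iterate this with $t=1$, noting that $\{T\ge k\}\in\gF_{k-1}$. Together with \eqref{eq:W}, this shows that for every $\varepsilon>0$,
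\begin{equation}
\label{eq:moment}
\sup_k\E[v(X_k)\mathbf 1_{\{T\ge k\}}]<\infty,\qquad
|p_k-p_{k-1}|\lesssim\gamma_kv(X_k)^\varepsilon\quad\text{on }\Omega_R .
\end{equation}

\paragraph{Regular families.}
Fix $h\in(1/2,1)$ with $\sum\gamma_k^{1+h}<\infty$, which is possible because $\rho>1/2$. Call a family of functions $\psi=(\psi_p)_{p\in\gP_R}$ \emph{regular} if, for every $\varepsilon>0$,
\[
|\psi_p|\lesssim v^\varepsilon,\qquad|\psi_p-\psi_q|\lesssim|p-q|^hv^{h+\varepsilon}.
\]
The functions $s$ and $f$ and all smooth functions of $p$ are regular. So are sums and products of regular families.

\begin{lemma}[Poisson equation]
\label{lem:poisson}
If $\psi$ is regular, then so are $K_p\psi_p$ and $\pi_p(\psi_p)$. There is also a regular family $\hat\psi$, whose definition does not depend on $R$, such that $\hat\psi_p-K_p\hat\psi_p=\psi_p-\pi_p(\psi_p)$.
\end{lemma}

\begin{proof}
For $0<t<1$, let $\gB_t$ be the Banach space of measurable functions with norm $\sup|u|/v^t$.

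\textbf{Step 1: Dependence of $K_p$ on $p$.}
Let $|u|\le v^t$ and $0<r\le1-t$. H\"older's inequality for the measure $\chi=|K_p(x,\cdot)-K_q(x,\cdot)|$, Assumption~\ref{ass:kernel}(b), and \eqref{eq:drift} give
\begin{equation}
\label{eq:holder}
|(K_p-K_q)u(x)|\le\chi(1)^r\,\chi\bigl(v^{t/(1-r)}\bigr)^{1-r}\lesssim|p-q|^rv(x)^{r+t}.
\end{equation}
Taking $r=h$ and $t$ small shows that $K_p\psi_p$ is regular. Also, $p\mapsto K_p$ is continuous in the operator norm of $\gB_t$. Indeed, $v$ is bounded on $\{W\le\ell\}$, so \eqref{eq:holder} tends to zero uniformly there as $q\to p$. Off that set, $|(K_p-K_q)u|\le2e^{t(b-\ell)}v^t$ by \eqref{eq:drift}, and $\ell$ is arbitrary.

\textbf{Step 2: Inversion.}
Consider the operator $u\mapsto u-K_pu+u(0)$ on $\gB_t$. Integrating against $\pi_p$ shows that it maps $u$ to $\phi$ exactly when
\[
u-K_pu=\phi-\pi_p(\phi)\qquad\text{and}\qquad u(0)=\pi_p(\phi).
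\]
By \eqref{eq:drift} and geometric ergodicity, the solutions of the first equation in $\gB_t$ are $\sum_{n\ge0}(K_p^n\phi-\pi_p(\phi))$ plus a constant. The second equation fixes the constant. The operator thus has a bounded inverse $G_p$, given by a formula that involves neither $t$ nor $R$. Inversion is continuous and $\gP_R$ is compact, so $G_p$ is bounded on $\gB_t$ uniformly in $p$.

Set $\hat\psi_p=G_p\psi_p$. The identity
\[
\hat\psi_p-\hat\psi_q=G_p\bigl[\psi_p-\psi_q+(K_p-K_q)\hat\psi_q\bigr]
\]
and \eqref{eq:holder} show that $\hat\psi$ is regular. Hence so is $\pi_p(\psi_p)=\hat\psi_p(0)$.
\end{proof}

For regular $\psi$, and with $p=p_{k-1}$, define the noise, its martingale part, and a shift term by
\[
\xi_k(\psi)=\psi_p(X_k)-\pi_p(\psi_p),\quad
e_k(\psi)=\hat\psi_p(X_k)-K_p\hat\psi_p(X_{k-1}),\quad
\Delta_k(\psi)=\psi_p(X_{k-1})-\psi_p(X_k).
\]
Writing $K\hat\psi$ for the regular family $(K_p\hat\psi_p)$, the Poisson equation reads
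\begin{equation}
\label{eq:split}
\xi_k(\psi)=e_k(\psi)+\Delta_k(K\hat\psi).
\end{equation}
Call deterministic weights \emph{admissible} if $0\le\omega_{n1}\le\dots\le\omega_{nn}\le\gamma_n$ and $\sum_k\omega_{nk}\le1$.

\begin{lemma}[Noise averaging]
\label{lem:noise}
For regular $\psi$ and admissible weights,
\[
\Bigl\|\sum_{k\le n}\omega_{nk}e_k(\psi)\Bigr\|_R\lesssim\gamma_n^{1/2},\qquad
\Bigl\|\sum_{k\le n}\omega_{nk}\Delta_k(\psi)\Bigr\|_R\lesssim\gamma_n^{h}.
\]
Moreover, $\sum_k\gamma_k\xi_k(\psi)$ converges almost surely on $\Omega_R$.
\end{lemma}

\begin{proof}
By \eqref{eq:moment}, the martingale differences $e_k\mathbf 1_{\{T\ge k\}}$ are bounded in $L^2$. The first estimate follows from $\sum_k\omega_{nk}^2\le\gamma_n$. Since $\sum\gamma_k^2<\infty$, the series $\sum\gamma_ke_k$ converges almost surely on $\Omega_R$.

Next write $\Delta_k=t_{k-1}-t_k+r_k$, where $t_k=\psi_{p_k}(X_k)$ and $r_k=(\psi_{p_k}-\psi_{p_{k-1}})(X_k)$. Regularity and \eqref{eq:moment} give $\||t_k|^2\|_R\lesssim1$ and $\|r_k\|_R\lesssim\gamma_k^h$. Sum by parts, and apply Chebyshev's sum inequality to the oppositely ordered sequences $\omega_{nk}$ and $\gamma_k^h$:
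\[
\Bigl\|\sum_{k\le n}\omega_{nk}\Delta_k\Bigr\|_R\lesssim\omega_{nn}+\sum_{k\le n}\omega_{nk}\gamma_k^h\le\gamma_n+\frac1n\sum_{k\le n}\gamma_k^h\lesssim\gamma_n^h .
\]
Finally, the series $\sum\gamma_k|r_k|$, $\sum(\gamma_k-\gamma_{k+1})|t_k|$ and $\sum\gamma_k^2|t_k|^2$ have finite expectation on $\Omega_R$. The last of these gives $\gamma_kt_k\to0$, so summation by parts shows that $\sum\gamma_k\Delta_k$ converges almost surely there. Now use \eqref{eq:split}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}
\label{app:online}

\begin{proof}
Put $\phi=(s,f,ss^\top)$ and $y_n=z_n-z^\star$, both viewed as vectors. Then $\phi$ is regular, $z^\star=\pi(\phi)$, and
\begin{equation}
\label{eq:error}
y_n=(1-\gamma_n)y_{n-1}+\gamma_n\xi_n(\phi)+\gamma_n\{\pi_{p_{n-1}}(\phi)-\pi(\phi)\}.
\end{equation}

\textbf{Step 1: Almost sure convergence.}
Work on $\Omega_R$. Let $L(p)=\theta^\top\widehat S^{-1}\theta$ and $\psi_p=\theta^\top\widehat S^{-1}s$. The derivative of $L$ at $p$ in the direction $(s-\theta,\,ss^\top-\widehat S)$ is $2\psi_p-\psi_p^2-L(p)$. The metric is a positive multiple of $\widehat S^{-1}$, so $\pi_p(\psi_p)\le0$ by \eqref{eq:sign}. Taylor's formula on $\gP_R$ and \eqref{eq:moment} therefore give
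\[
L(p_n)\le(1-\gamma_n)L(p_{n-1})+2\gamma_n\xi_n(\psi)+c''\gamma_n^2v(X_n).
\]
The last two terms form almost surely convergent series, by Lemma~\ref{lem:noise} and \eqref{eq:moment}. Lemma~\ref{lem:sequence} gives $L(p_n)\to0$, and hence $M_n\theta_n\to0$. By \eqref{eq:linear}, the last term of \eqref{eq:error} is then $o(\gamma_n)$. A second use of Lemma~\ref{lem:sequence} gives $y_n\to0$. In particular $\widehat S_n\to S$, so $M_n\to\Mopt$. This proves (i).

\textbf{Step 2: Reduction to weighted averages.}
Let $A$ be the matrix $A_{\Mopt}$ of \eqref{eq:lyap} for the enlarged test function $(f,ss^\top)$, and let $\Lambda=A+(1-\beta)I$. By Step 1 and \eqref{eq:linear}, equation \eqref{eq:error} becomes
\[
y_n=(I-\gamma_n\Lambda)y_{n-1}+\gamma_n\xi_n(\phi)+\gamma_n\epsilon_n,\qquad|\epsilon_n|\le\eta_n|y_{n-1}|,\qquad\eta_n\to0\ \text{a.s.}
\]
By \eqref{eq:decouple}, one linear change of coordinates in $y_n$ and $\phi$ makes $A=\diag(a_i)$ with $a_i\ge\beta$. Then $\Lambda=\diag(\lambda_i)$ with $\lambda_i\ge1$. Define
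\[
w^i_{nk}=\gamma_k\prod_{l=k+1}^n(1-\lambda_i\gamma_l)_+,\qquad N_n^i=\sum_{k=1}^nw_{nk}^i\,\xi_k(\phi^i).
\]
These weights are admissible: they are nondecreasing in $k$ because $\gamma_k^{-1}-\gamma_{k-1}^{-1}\le1\le\lambda_i$, and their sum is at most one by induction on $n$. Lemma~\ref{lem:noise} and \eqref{eq:split} give $\|N_n\|_R\lesssim\gamma_n^{1/2}$. Once $\gamma_n\max_i\lambda_i\le1$, the difference $\delta_n=y_n-N_n$ satisfies
\[
|\delta_n|\le(1-\gamma_n)|\delta_{n-1}|+\gamma_n\eta_n(|\delta_{n-1}|+|N_{n-1}|).
\]
By Egorov's theorem, $\eta_n\to0$ uniformly on an event $\Omega'\subset\Omega_R$ whose probability is as close to $\Pr(\Omega_R)$ as we wish. The numbers $x_n=\gamma_n^{-1/2}\E[|\delta_n|\mathbf 1_{\Omega'}]$ are finite by \eqref{eq:moment}. Since
\begin{equation}
\label{eq:ratio}
\gamma_{n-1}/\gamma_n=1+2(1-\beta)\gamma_n+o(\gamma_n),
\end{equation}
they satisfy $x_n\le(1-\beta\gamma_n/2)x_{n-1}+o(\gamma_n)$ for large $n$. Lemma~\ref{lem:sequence} gives $x_n\to0$, so $\gamma_n^{-1/2}\delta_n\to0$ in probability. Because $h>1/2$, Lemma~\ref{lem:noise} also lets us drop the shift term in \eqref{eq:split}. Hence
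\[
\gamma_n^{-1/2}y_n-\sum_{k\le n}Y_{nk}\to0\quad\text{in probability},\qquad\text{where }Y_{nk}^i=\gamma_n^{-1/2}w_{nk}^i\,e_k(\phi^i).
\]

\textbf{Step 3: The martingale CLT.}
Given $\gF_{k-1}$, the vector $e_k(\phi)$ has mean zero and covariance $\Gamma_{p_{k-1}}(X_{k-1})$, where
\[
\Gamma_p=K_p(\hat\phi_p\hat\phi_p^\top)-(K_p\hat\phi_p)(K_p\hat\phi_p)^\top
\]
is regular by Lemma~\ref{lem:poisson}. On $\Omega_R$ its conditional fourth moment is $\lesssim v(X_{k-1})$. Since $\sum_k(w^i_{nk})^4\le\gamma_n^3$, we obtain $\|\sum_k\E[|Y_{nk}|^4\mid\gF_{k-1}]\|_R\lesssim\gamma_n$. This verifies the fourth-moment condition.

For the covariance condition, fix $i,j$. The weights $\omega_{nk}=w_{nk}^iw_{nk}^j/\gamma_n$ are admissible, and
\[
\sum_k\E[Y^i_{nk}Y^j_{nk}\mid\gF_{k-1}]=\sum_k\omega_{nk}\bigl\{\pi_{p_{k-1}}(\Gamma^{ij}_{p_{k-1}})+\xi_k(\Gamma^{ij})+\Delta_k(\Gamma^{ij})\bigr\}.
\]
The sums involving $\xi_k$ and $\Delta_k$ tend to zero in probability by Lemma~\ref{lem:noise} and \eqref{eq:split}. By Step 1 and Lemma~\ref{lem:poisson}, $\pi_{p_k}(\Gamma_{p_k})\to\pi(\Gamma_{p^\star})$ almost surely, where $p^\star=(0,S)$. This limit equals $U_{\phi\phi}$. Indeed, along the stationary chain with kernel $K_{p^\star}=K_{0,\Mopt}$, the shift terms in \eqref{eq:split} telescope to a quantity bounded in $L^2$, and the $e_k$ are orthogonal with covariance $\pi(\Gamma_{p^\star})$.

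By \eqref{eq:ratio}, the total weight $\sigma_n=\sum_k\omega_{nk}\le1$ satisfies, for large $n$,
\[
\sigma_n=\frac{\gamma_{n-1}}{\gamma_n}(1-\lambda_i\gamma_n)(1-\lambda_j\gamma_n)\sigma_{n-1}+\gamma_n
=\bigl(1-(a_i+a_j)\gamma_n\bigr)\sigma_{n-1}+\gamma_n+o(\gamma_n).
\]
Lemma~\ref{lem:sequence} gives $\sigma_n\to1/(a_i+a_j)$. Since $\max_k\omega_{nk}\to0$, the sum of conditional covariances converges in probability to $\Sigma^{ij}=U_{\phi\phi}^{ij}/(a_i+a_j)$. The martingale CLT now yields
\[
\gamma_n^{-1/2}y_n\Rightarrow\gN(0,\Sigma),\qquad A\Sigma+\Sigma A^\top=U_{\phi\phi}.
\]
This statement keeps its form when we return to the original coordinates. There the $(\theta,\mu)$ rows of $A$ vanish in the $\widehat S$ columns, so the $(\theta,\mu)$ block of the equation is \eqref{eq:lyap} at $\Mopt$. This proves (ii).
\end{proof}

\subsection{The fixed-metric CLT as a by-product}
\label{app:byproduct}

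Theorem~\ref{thm:optimal} assumes the fixed-metric CLT, both here and in \citep{gasrmc}. For completeness we derive it when the drift condition is uniform in $\theta$, as it is there.

\begin{proposition}[Fixed metric]
Fix $M$. Suppose that Assumptions~\ref{ass:target} and~\ref{ass:kernel} hold for this $M$, and that parts (a) and (c) of the latter hold with the same $V,W,b,c$ for all $\theta\in\R^d$. Then $(\theta_n,\mu_n)\to(0,\mu)$ almost surely, and the fixed-metric CLT holds.
\end{proposition}

\begin{proof}
Now \eqref{eq:drift} holds for all $\theta$, so $\sup_n\E v(X_n)<\infty$ and $V(X_n)$ is bounded in $L^2$. Jensen's inequality in Assumption~\ref{ass:kernel}(a) gives $W(X_n)\le b+\zeta_n$, where
\[
\zeta_n=\{V(X_n)-V(X_{n+1})\}+\{V(X_{n+1})-\E[V(X_{n+1})\mid\gF_n]\}.
\]
The series $\sum\gamma_n\zeta_n$ converges almost surely, by summation by parts and martingale convergence as in Lemma~\ref{lem:noise}. Since $|\theta_n|\le(1-\gamma_n)|\theta_{n-1}|+c\gamma_n(b+\zeta_n)$, Lemma~\ref{lem:sequence} gives $\limsup|\theta_n|\le cb$.

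Appendices~\ref{app:noise} and~\ref{app:online} therefore apply with $p=\theta$, $\gP_R=\{|\theta|\le R\}$ and $\phi=(s,f)$. In Step 1, take $L=\theta^\top M\theta$ and $\psi_p=\theta^\top Ms$. The derivative of $L$ in the direction $s-\theta$ is $2\psi_p-2L\le2\psi_p-L$, as required. In Steps 2 and 3, take $A=A_M$. This matrix is diagonalizable with eigenvalues at least $\beta$, by \eqref{eq:decouple} and the similarity of $SM$ to $S^{1/2}MS^{1/2}$.
\end{proof}

\end{document}
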